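\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{assumption}{{\sc Assumption}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\PN}{\mathbb P_N}

\begin{document}

\begin{center}
{\Large Estimating a known propensity score when generalizing trial evidence:\\ A short proof of the efficiency gain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{Abstract}
\noindent Treatment probabilities in a randomized trial are fixed by design, yet an analyst who extends the trial's findings to a target population may gain precision by estimating them. For five weighting, regression and doubly robust estimators, Li, Buchanan and Cole showed that fitting a propensity score model never increases the asymptotic variance, and that enlarging the model never does so either. We give one short proof of both statements for all five estimators, with arbitrary smooth propensity score models and possibly misspecified sampling score and outcome models. Each estimating equation, including the one that fits the propensity score, is the sum of a term free of treatment and a multiple of the treatment residual. One use of the product rule then expresses the asymptotic variance as the minimum of a least-squares criterion, and a larger model can only lower that minimum. The proof needs no information identity, no partitioned inverse and no likelihood theory.

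\medskip
\noindent{\sc Key words}: Covariate adjustment; estimating equations; generalizability; inverse probability weighting; least squares; propensity score

\section{Introduction}
\subsection{Efficiency in Generalizability Analyses}

People who enroll in HIV trials differ from the wider population living with HIV, so a treatment effect estimated in a trial may need adjustment before it is applied elsewhere. \citet{li} made this adjustment for two AIDS Clinical Trials Group studies, using covariates from separately sampled cohorts. They compared two inverse probability of sampling weighted estimators (IPSW1, IPSW2), an outcome regression estimator (REG) and two doubly robust estimators (DR1, DR2). Each can be computed with either the known randomization probability or a fitted propensity score.

Their main theoretical result has two parts. A propensity score fitted by maximum likelihood is asymptotically at least as good as the known one (their Proposition 1), and the larger of two nested models is at least as good as the smaller (their Proposition 2). They obtain the first part by comparing sandwich matrices for each estimator in turn, and the second by a further argument. This article derives both from a single variance formula.

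\subsection{Related Literature on Estimated Propensity Scores}

The phenomenon has a long history \citep{pierce,rosenbaum,rmn}, and general accounts are given by \citet{henmi} and \citet{hitomi}. It is well known that fitting the weights replaces an influence function by its residual from a projection on the scores \citep{rrz,tsiatis,wooldridge}. \citet{rotnitzky} discuss nested models, and \citet{shen}, \citet{williamson} and \citet{zeng} treat covariate adjustment within a trial.

The shortest complete route known to us is the projection argument, for which see \citet{lok} and, most recently, \citet[Section 5]{lbs}. Let $\Psi$ be the estimating function of interest and $s$ the score for the propensity parameter $\beta$. One inverts the partitioned Jacobian of $(\Psi,s)$, proves the two information identities
\[
\bE(\partial\Psi/\partial\beta^T)=-\bE(\Psi s^T),\qquad \bE(\partial s/\partial\beta^T)=-\bE(ss^T),
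\]
and substitutes them to recognize a projection. Table \ref{tb:summary} shows what becomes of these steps here. We write $\Psi$ and $s$ with the same factor, the treatment residual, and combine them into one scalar equation before differentiating. The expected derivative of that equation in $\beta$ is then the left side of the normal equations of a regression, so it vanishes at the least-squares coefficient.

Neither the result nor its interpretation as a projection is new, and our two devices are borrowed. Expressing inverse weights through the treatment residual is familiar from augmented estimators \citep{rrz,tdzl}. Subtracting a multiple of the score to remove sensitivity to a nuisance parameter goes back to \citet{neyman}, and \citet{lok} also modifies estimating equations in this way. Our contribution is to combine the two so that the other steps become unnecessary.

\begin{table}[ht]
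\centering
\caption{Steps of the projection argument and of the present proof.}\label{tb:summary}
\smallskip
{\small
\begin{tabular}{lll}
\toprule
Task & Projection argument & This article\\
\midrule
Eliminate $\widehat\beta$ & Partitioned inverse & Not needed\\
Differentiate $\Psi$ in $\beta$ & Generalized information identity & One product rule, \eqref{eq:key}\\
Differentiate $s$ in $\beta$ & Fisher information identity & No separate step\\
Compare variances & Substitute and identify a projection & The variance is a minimum, \eqref{eq:tau}\\
\bottomrule
\end{tabular}}
\end{table}

\section{Notation and Assumptions}

We adopt the setting of \citet{li}. The target population consists of $N$ independent and identically distributed units, and $\PN$ denotes an average over them. A unit has covariates $Z$, potential outcomes $Y^0,Y^1$, an indicator $S$ of trial participation, and an indicator $D$ of belonging to either the trial or the cohort. Thus $S=1$ implies $D=1$. The $n$ trial participants reveal $Z$, a binary treatment $X$ and the outcome $Y=Y^X$. The $m$ cohort members reveal only $Z$. Since $X$ and $Y$ are always multiplied by $S$, their values outside the trial are immaterial. Write $U=(D,S,Z,Y^0,Y^1)$.

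\begin{assumption}[Randomization]\label{asp:random}
$\bP(X=1\mid S=1,Z,Y^0,Y^1)=r$ for a constant $r\in(0,1)$.
\end{assumption}

We use randomization only through the mean and variance of a coin toss. If $F=F_0+S(X-r)F_1$, where $F_0$ and $F_1$ are functions of $U$, then
\begin{equation}\label{eq:coin}
\bE(F\mid U)=F_0,\qquad \bE(F^2\mid U)=F_0^2+r(1-r)SF_1^2.
\end{equation}
Given $U$, the variable $F$ takes at most two values, so \eqref{eq:coin} requires no moment conditions.

The estimators below target the population average treatment effect $\bE(Y^1-Y^0)$. They are consistent for it when trial participation is ignorable and the relevant working models are correct. We assume neither, and compare variances about each estimator's probability limit.

\section{Estimators of the Population Average Treatment Effect}
\subsection{Preliminaries}

Let $w=w(Z;\gamma)$ be a logistic working model for the sampling score $\bP(S=1\mid Z)$. For $x=0,1$, let $m_x=m_x(Z;\alpha_x)$ be a working outcome model with estimating function $\psi_x(Y,Z;\alpha_x)$. Let $e=e(W;\beta)$ be a smooth parametric propensity score model in covariates $W\subseteq Z$. Define
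\[
I_1=\frac{SX}{e},\qquad I_0=\frac{S(1-X)}{1-e},\qquad c=S+\frac{D(1-S)}{\pi},
\]
where the cohort sampling fraction $\pi$ is estimated by $m/(N-n)$.

\subsection{Weighting, Regression and Doubly Robust Estimators}

Each of the five estimators equals $\nu_1-\nu_0+\eta$, evaluated at the parameter values that make the averages of the following functions zero:
\begin{equation}\label{eq:rows}
\begin{array}{lll}
\nu_x: & I_x(Y-\kappa m_x)/w-\nu_x & \text{(IPSW1, DR1)},\\[2pt]
\nu_x: & I_x(Y-\kappa m_x-\nu_x)/w & \text{(IPSW2, DR2)},\\[2pt]
\eta: & c\,(m_1-m_0)-\eta & \text{(REG, DR1, DR2)},\\[2pt]
\alpha_x: & I_x\,\psi_x(Y,Z;\alpha_x) & \text{(REG, DR1, DR2)},\\[2pt]
\gamma: & c\,(S-w)Z & \text{(all but REG)},\\[2pt]
\pi: & (1-S)(D-\pi) & \text{(all)}.
\end{array}
\end{equation}
Here $\kappa=0$ for IPSW and $\kappa=1$ for DR, and a term of $\nu_1-\nu_0+\eta$ with no equation is zero. The last row may be deleted if $\pi$ is treated as a constant, as it is in the sandwich formulas of \citet{li}. The proof is the same either way.

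Fix one estimator. Stack its parameters into $\theta$ and its rows into $\Psi(\theta,\beta)$, and write $\nu_1-\nu_0+\eta=\lambda^T\theta$. Solving $\PN\Psi=0$ with $e=r$ gives $\widetilde\theta$ and $\widetilde\Delta=\lambda^T\widetilde\theta$. Solving it at the maximum likelihood estimate $\widehat\beta$ gives $\widehat\theta$ and $\widehat\Delta=\lambda^T\widehat\theta$.

\subsection{A Common Form for the Estimating Equations}

Because $I_xY=I_xY^x$ and likewise for any function of $Y$, inspection of \eqref{eq:rows} shows that $\Psi=f+I_1f_1+I_0f_0$, where $f,f_1,f_0$ depend only on $U$ and $\theta$. Substituting
\[
\frac Xe=1+\frac{X-e}{e},\qquad \frac{1-X}{1-e}=1-\frac{X-e}{1-e}
\]
gives
\begin{equation}\label{eq:form}
\Psi(\theta,\beta)=h(\theta)+S(X-e)\,g(\theta,\beta),\qquad h=f+S(f_1+f_0),\quad g=\frac{f_1}{e}-\frac{f_0}{1-e}.
\end{equation}
The likelihood equation for $\widehat\beta$, multiplied by the constant $r(1-r)$, has the same form. It reads $\PN s(\widehat\beta)=0$, where
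\begin{equation}\label{eq:score}
s(\beta)=S(X-e)\,k(\beta),\qquad k=\frac{r(1-r)}{e(1-e)}\,\frac{\partial e}{\partial\beta}.
\end{equation}
None of $h,g,k$ involves $X$, and $h$ does not involve $\beta$.

\section{Large-Sample Distributions and Efficiency}\label{sec:asym}

Let $N\to\infty$. We impose the usual conditions for a sandwich variance \citep{stefanski}, which \citet{li} invoke without listing them.

\begin{assumption}[Regularity]\label{asp:reg}
The propensity score model equals $r$ at a unique parameter value $\beta^*$, and $\theta^*$ solves $\bE h(\theta)=0$. Both are interior points. The roots $\widetilde\theta$ and $(\widehat\theta,\widehat\beta)$ exist with probability tending to one and converge in probability to $\theta^*$ and $(\theta^*,\beta^*)$. Near $(\theta^*,\beta^*)$, the function $e$ takes values in $(0,1)$ and is twice continuously differentiable, and $(\Psi,s)$ is continuously differentiable with derivative bounded by an integrable variable. At $(\theta^*,\beta^*)$, the vector $(\Psi,s)$ has finite second moments, and both its expected Jacobian and $A=\bE(\partial\Psi/\partial\theta^T)$ are nonsingular.
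\end{assumption}

A logistic model with an intercept always contains the constant $r$. By \eqref{eq:coin}, $\bE\Psi(\theta,\beta^*)=\bE h(\theta)$, so the limiting equation for $\theta$ is the same for every propensity score model, and $(\Psi,s)$ has mean zero at $(\theta^*,\beta^*)$. Put $\Delta^*=\lambda^T\theta^*$. From now on, functions and derivatives shown without arguments are evaluated at $(\theta^*,\beta^*)$. In particular $k=\partial e/\partial\beta$ there, and we denote this vector by $\dot e$.

The only large-sample tools we need are the central limit theorem and the textbook Taylor expansion of an estimating equation, proved for completeness in Appendix A. For any fixed linear combination $G$ of the components of $(\Psi,s)$, it states that
\begin{equation}\label{eq:taylor}
0=\PN G+\bE\Big(\frac{\partial G}{\partial\theta^T}\Big)(\widehat\theta-\theta^*)+\bE\Big(\frac{\partial G}{\partial\beta^T}\Big)(\widehat\beta-\beta^*)+o_p(N^{-1/2}).
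\end{equation}
For a combination of the components of $\Psi$ alone, it also holds with $(\widetilde\theta,\beta^*)$ in place of $(\widehat\theta,\widehat\beta)$.

\subsection{Large-Sample Distribution of $\widetilde\Delta$}

Choose $a$ with $a^TA=-\lambda^T$, and set $H=a^Th$ and $R=a^Tg$. These quantities do not depend on the propensity score model, since every model has $e=r$ at $\beta^*$. Taking $G=a^T\Psi$ in \eqref{eq:taylor} gives
\[
\widetilde\Delta-\Delta^*=\PN\{H+S(X-r)R\}+o_p(N^{-1/2}).
\]
By \eqref{eq:coin} and the central limit theorem, $N^{1/2}(\widetilde\Delta-\Delta^*)$ is asymptotically normal with mean zero and variance
\begin{equation}\label{eq:sigma}
\sigma^2=\bE(H^2)+r(1-r)\,\bE(SR^2).
\end{equation}

\subsection{Large-Sample Distribution of $\widehat\Delta$}\label{sec:main}

By \eqref{eq:coin}, $SR$ and $S\dot e$ are square integrable. Let $b$ minimize $\bE\{S(R-b^T\dot e)^2\}$, and take
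\[
G(\theta,\beta)=a^T\Psi(\theta,\beta)-b^Ts(\beta)=a^Th(\theta)+S(X-e)\{a^Tg(\theta,\beta)-b^Tk(\beta)\}.
\]
Since $s$ does not involve $\theta$, we have $\bE(\partial G/\partial\theta^T)=a^TA=-\lambda^T$. Now differentiate in $\beta$ by the product rule. Differentiating the braces leaves $S(X-r)$ times a function of $U$, which drops out of the expectation by \eqref{eq:coin}. Differentiating $X-e$ leaves
\begin{equation}\label{eq:key}
\bE\Big(\frac{\partial G}{\partial\beta}\Big)=-\bE\{S(R-b^T\dot e)\,\dot e\}=0,
\end{equation}
where the last equality is the system of normal equations for $b$. Hence \eqref{eq:taylor} becomes
\[
\widehat\Delta-\Delta^*=\PN\{H+S(X-r)(R-b^T\dot e)\}+o_p(N^{-1/2}).
\]
As before, $N^{1/2}(\widehat\Delta-\Delta^*)$ is asymptotically normal with mean zero, now with variance
\begin{equation}\label{eq:tau}
\tau^2=\bE(H^2)+r(1-r)\min_{b}\bE\{S(R-b^T\dot e)^2\}.
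\end{equation}

\subsection{Comparison of the Variances}

Both results of \citet{li} can be read from \eqref{eq:tau}. Neither requires a correct sampling score model or correct outcome models.

\begin{prop}\label{prop:one}
Under Assumptions \ref{asp:random} and \ref{asp:reg}, for each of IPSW1, IPSW2, REG, DR1 and DR2, the asymptotic variance with the maximum likelihood propensity score is at most that with the known propensity score: $\tau^2\le\sigma^2$.
\end{prop}

\begin{proof}
The choice $b=0$ in \eqref{eq:tau} gives \eqref{eq:sigma}.
\end{proof}

\begin{prop}\label{prop:two}
Let $W_1\subseteq W_2$, and let $e_1(W_1;\beta_1)$ and $e_2(W_2;\beta_2)$ be smoothly nested, so that $e_1(W_1;\beta_1)=e_2(W_2;\beta_1,\xi(\beta_1))$ identically for a differentiable map $\xi$. Suppose that Assumption \ref{asp:random} holds and that both models, fitted by maximum likelihood, satisfy Assumption \ref{asp:reg} with the same $\theta^*$. Then for each of the five estimators the corresponding asymptotic variances satisfy $\tau_2^2\le\tau_1^2$.
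\end{prop}

\begin{proof}
Uniqueness of $\beta_2^*$ gives $\beta_2^*=(\beta_1^*,\xi(\beta_1^*))$. By the chain rule, every linear combination of the components of $\dot e_1$ is a linear combination of those of $\dot e_2$. The minimum in \eqref{eq:tau} for the second model is therefore taken over a larger set of functions.
\end{proof}

For nested logistic models $\xi=0$. In general, differentiability of $\xi$ follows from the usual identification condition for the larger model (Appendix B).

\section{Comparison with Published Simulations}

This section is a check on \eqref{eq:tau} and is not part of the proof. Subtracting \eqref{eq:tau} from \eqref{eq:sigma} shows that the gain is the explained sum of squares,
\begin{equation}\label{eq:gain}
\sigma^2-\tau^2=r(1-r)\,\bE(SR\,\dot e^T)\{\bE(S\,\dot e\,\dot e^T)\}^{-1}\bE(SR\,\dot e).
\end{equation}

The simulation in Table 3 of \citet{li} has $N=10^6$, $r=1/2$, $Z_1\sim\text{Bernoulli}(0.4)$ and $Z_2\sim N(0,1)$. With $L=Z_1+Z_2+Z_1Z_2$, the sampling score has logit $-7.148+0.3L$, and the conditional means of $Y^1$ and $Y^0$ are $2$ and $-L$. The propensity score model is logistic in $W=(1,Z_1,Z_2)^T$.

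When the sampling score model is correct, $R=2(Y^1+Y^0)/w$ for IPSW1, and the same expression with centered outcomes holds for IPSW2. Then \eqref{eq:gain} equals $v^T\{\bE(wWW^T)\}^{-1}v$, with $v=(1.6,\,0.4,\,-1.4)^T$ and $v=(0,\,-0.24,\,-1.4)^T$ respectively. Approximating the small probability $w$ by the exponential of its logit and dividing by $N$, we predict variance reductions of $0.0072$ and $0.0020$. The reported empirical standard errors give $0.123^2-0.090^2=0.0070$ and $0.101^2-0.091^2=0.0019$.

For REG, DR1 and DR2, suppose that the outcome models are correct, so that $Y^x-m_x$ and $\psi_x(Y^x,Z;\alpha_x^*)$ have mean zero given $Z$ and $S=1$. Then $\nu_0^*=\nu_1^*=0$, so $f_0$, $f_1$ and $R$ also have conditional mean zero. Thus \eqref{eq:gain} vanishes, whatever the sampling score model. The reported standard errors in these cases are $0.075$ with either propensity score.

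\section{Discussion}

The two efficiency results come down to the fact that adding regressors cannot increase a residual sum of squares. The five estimators enter the proof only through \eqref{eq:form}, so it covers any other regular estimator whose equations have that form.

The likelihood enters only through the form of \eqref{eq:score} and the equality $k(\beta^*)=\dot e$. Under the same regularity conditions, Section \ref{sec:main} therefore applies word for word to nonlinear least squares, where $k=\partial e/\partial\beta$. It also applies to the just-identified covariate balancing fit of a logistic model \citep{imai}, where $k$ is a constant multiple of $W/\{e(1-e)\}$. Both methods attain the variance \eqref{eq:tau}.

Like the original propositions, ours are first-order statements about models of fixed dimension under simple randomization. They give no guarantee for a richly parameterized propensity score in a small trial, where overfitting can outweigh the gain in \eqref{eq:gain}.

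\section*{Appendix A: The Taylor Expansion}

Let $\phi(t)$ stand for $(\Psi,s)$ with $t=(\theta,\beta)$, or for $\Psi(\cdot,\beta^*)$ with $t=\theta$. Denote the root by $\widehat t$, its limit by $t^*$, and put $C=\bE\phi'(t^*)$. With probability tending to one,
\[
0=\PN\phi(t^*)+C_N(\widehat t-t^*),\qquad C_N=\int_0^1\PN\phi'\{t^*+u(\widehat t-t^*)\}\,du.
\]
When $\|\widehat t-t^*\|\le\delta$, the distance from $C_N$ to $\PN\phi'(t^*)$ is at most $\PN\sup_{\|t-t^*\|\le\delta}\|\phi'(t)-\phi'(t^*)\|$. The mean of this bound tends to zero with $\delta$ by dominated convergence. Consistency and the law of large numbers thus give $C_N=C+o_p(1)$. As $C$ is nonsingular and $\PN\phi(t^*)=O_p(N^{-1/2})$, it follows that $\widehat t-t^*=O_p(N^{-1/2})$. Replacing $C_N$ by $C$ therefore costs $o_p(N^{-1/2})$, and taking a linear combination of the rows gives \eqref{eq:taylor}.

\section*{Appendix B: Smoothness of the Nesting Map}

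This remark is needed only if $\xi$ is not assumed smooth. Suppose that $\beta_2^*$ is well separated, meaning that $\bE\{S|e_2(W_2;\beta_2)-r|\}$ is bounded away from zero outside each neighborhood of $\beta_2^*$. Bounded convergence then shows that $(\beta_1,\xi(\beta_1))\to\beta_2^*$ as $\beta_1\to\beta_1^*$. By \eqref{eq:coin}, the last diagonal block of the block triangular Jacobian in Assumption \ref{asp:reg} is $-\bE(S\dot e_2\dot e_2^T)$, so this matrix is nonsingular. We can therefore choose $\dim\beta_2$ covariate values at which the vectors $\dot e_2$ form a basis. By the inverse function theorem, $\beta_2$ is locally a continuously differentiable function of the propensity scores at those values. At $\beta_2=(\beta_1,\xi(\beta_1))$ these scores are the corresponding values of $e_1$, which are smooth in $\beta_1$. Hence $\xi$ is differentiable near $\beta_1^*$, which is all that the proof of Proposition \ref{prop:two} uses.

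\begin{thebibliography}{99}\small

\bibitem[Henmi and Eguchi(2004)]{henmi}
Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. \emph{Biometrika} 91, 929--941.

\bibitem[Hitomi et al.(2008)]{hitomi}
Hitomi, K., Nishiyama, Y. and Okui, R. (2008). A puzzling phenomenon in semiparametric estimation problems with infinite-dimensional nuisance parameters. \emph{Econometric Theory} 24, 1717--1728.

\bibitem[Imai and Ratkovic(2014)]{imai}
Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. \emph{Journal of the Royal Statistical Society, Series B} 76, 243--263.

\bibitem[Li et al.(2021)]{li}
Li, F., Buchanan, A. L. and Cole, S. R. (2021). Generalizing trial evidence to target populations in non-nested designs: Applications to AIDS clinical trials. arXiv:2103.04907.

\bibitem[Lok(2021)]{lok}
Lok, J. J. (2021). How estimating nuisance parameters can reduce the variance (with consistent variance estimation). arXiv:2109.02690.

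\bibitem[Lok et al.(2026)]{lbs}
Lok, J. J., Buchanan, A. and Spiegelman, D. (2026). Marginal structural models for cluster-level interventions: Improved efficiency with estimated weights. arXiv:2612.43761.

\bibitem[Neyman(1959)]{neyman}
Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), \emph{Probability and Statistics}, 213--234. New York: Wiley.

\bibitem[Pierce(1982)]{pierce}
Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Annals of Statistics} 10, 475--478.

\bibitem[Robins et al.(1992)]{rmn}
Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.

\bibitem[Robins et al.(1994)]{rrz}
Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

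\bibitem[Rosenbaum(1987)]{rosenbaum}
Rosenbaum, P. R. (1987). Model-based direct adjustment. \emph{Journal of the American Statistical Association} 82, 387--394.

\bibitem[Rotnitzky et al.(2010)]{rotnitzky}
Rotnitzky, A., Li, L. and Li, X. (2010). A note on overadjustment in inverse probability weighted estimation. \emph{Biometrika} 97, 997--1001.

\bibitem[Shen et al.(2014)]{shen}
Shen, C., Li, X. and Li, L. (2014). Inverse probability weighting for covariate adjustment in randomized studies. \emph{Statistics in Medicine} 33, 555--568.

\bibitem[Stefanski and Boos(2002)]{stefanski}
Stefanski, L. A. and Boos, D. D. (2002). The calculus of M-estimation. \emph{The American Statistician} 56, 29--38.

\bibitem[Tsiatis(2006)]{tsiatis}
Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. New York: Springer.

\bibitem[Tsiatis et al.(2008)]{tdzl}
Tsiatis, A. A., Davidian, M., Zhang, M. and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: A principled yet flexible approach. \emph{Statistics in Medicine} 27, 4658--4677.

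\bibitem[Williamson et al.(2014)]{williamson}
Williamson, E. J., Forbes, A. and White, I. R. (2014). Variance reduction in randomised trials by inverse probability weighting using the propensity score. \emph{Statistics in Medicine} 33, 721--737.

\bibitem[Wooldridge(2007)]{wooldridge}
Wooldridge, J. M. (2007). Inverse probability weighted estimation for general missing data problems. \emph{Journal of Econometrics} 141, 1281--1301.

\bibitem[Zeng et al.(2021)]{zeng}
Zeng, S., Li, F., Wang, R. and Li, F. (2021). Propensity score weighting for covariate adjustment in randomized clinical trials. \emph{Statistics in Medicine} 40, 842--858.

\end{thebibliography}

\end{document}
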